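\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\balpha}{\bm{\alpha}}
\newcommand{\eps}{\varepsilon}

\title{Regularity in Depth Separates\\ the Flow-induced Function Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic question about very deep residual networks is whether their limits can be described by differential equations that depend regularly on time. In the theory of E, Ma and Wu, the direct approximation theorem assumes a flow that is Lipschitz in time, while the inverse theorem produces a flow that is only measurable. We show that the inverse theorem cannot be improved to match. There is a function of two variables that is a uniform limit of residual networks with five channels and bounded weights, but is induced by no bounded flow that is H\"older continuous in time, with any number of channels and neurons. More generally, different H\"older exponents define different function spaces, and autonomous flows define a smaller space than all of them. We also prove polynomial lower bounds for approximation by time-regular and by weight-tied networks. In one input dimension all these spaces coincide.
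\end{abstract}

\section{Introduction}

A function space describes an approximation scheme exactly when a direct and an inverse approximation theorem hold for that same space. E, Ma and Wu \cite{emw} established such a pair of theorems for two-layer ReLU networks and the Barron space. For residual networks they introduced spaces of functions induced by flows, whose vector field at each time is an infinitely wide two-layer network. Here the two theorems concern different spaces. The inverse theorem places limits of networks in a space $\cD_\infty$, where the field is measurable in time. The direct theorem and the Rademacher bound are stated for spaces $\tilde\cD_2$ and $\hat\cD_2$, where it is Lipschitz in time. How $\hat\cD_p$ and $\cD_p$ are related is left open in \cite[Section 3.4]{emw}.

There are two reasons to suspect that the difference is only technical.
\begin{enumerate}
\item The spaces record just one scalar output at the final time. To represent a function we may reparametrize time, use entirely different hidden trajectories, and add channels.
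\item Any ordinary differential equation becomes autonomous when time is appended to the state.
\end{enumerate}
The purpose of this paper is to show that the difference is real. For every $\gamma\in[0,1]$ we construct a function that is induced by a flow with H\"older exponent $\gamma$ in time, and by no bounded flow whose modulus of continuity is better by a fixed power of a logarithm. The case $\gamma=0$ separates $\cD_p$ from $\tilde\cD_p$ and $\hat\cD_p$. The case $\gamma=1$ shows that the time dependence of a Barron field cannot be removed by adding any finite number of channels. Thus the output function alone can limit the smoothness in depth of every flow that computes it.

Regularity in depth has mostly been studied for the weights and hidden states of a given network. It can be enforced by a penalty \cite{thorpe}, it is preserved by training in some regimes \cite{marion}, and it can fail in others \cite{cohen,sander}. These results do not exclude that another, regular, network computes the same function. The familiar obstructions to representation by neural ODEs are topological and disappear when channels are added \cite{dupont,zhang}. Recent obstructions for autonomous flows also concern the original state space \cite{liu}. In the positive direction, adding a clock suffices for approximation of non-autonomous systems \cite{li}. To our knowledge, no separation by time regularity that survives the addition of channels was known.

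The closest quantitative work is that of Guo \cite{guo}, who determines the number of bits needed to describe the whole path of a flow that is Lipschitz in time. In one dimension the path can need polynomially more bits than the final map. Our example uses pulses in space and time, as his lower bound does, and our entropy estimate is of the same sparse grid type \cite{sparse}. The new step is to record the path in the positions of the kinks of the output, and to show that every other flow with this output must encode the same information. Singular sets were used to exclude functions from the Barron space in \cite{ew}. The use of entropy to exclude representations by compositions goes back to Vitushkin and Kolmogorov, see \cite{kt}.

Section \ref{sec:flows} sets up the spaces and collects elementary properties, several of which are known in other forms. Section \ref{sec:sep} contains the main results.

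{\bf Notations}: Let $X=[0,1]^d$ and let $\sigma$ be the ReLU function. Absolute values and powers of matrices and vectors are taken entrywise. The letter $C$ denotes absolute constants, and $B$ denotes constants that depend only on the size $Q$ defined below. Both may change from line to line. For an interval $I=[y-\eps,y+\eps]$ we write $\Delta_Iq=q(y+\eps)-2q(y)+q(y-\eps)$.

\section{Bounded flows}\label{sec:flows}

This section introduces the objects to be compared. Proofs are given in its last subsection.

\subsection{Definition of the spaces}

A residual network with $D\ge d+1$ channels and $m$ neurons per layer is given by
\[
\bz_0=(\bx,1,0,\dots,0)^T,\qquad \bz_{l+1}=\bz_l+\tfrac1L\bU_l\sigma(\bW_l\bz_l),\qquad f_L(\bx)=\balpha^T\bz_L,
\]
where $\bU_l\in\RR^{D\times m}$ and $\bW_l\in\RR^{m\times D}$. A \emph{flow} consists of $\balpha\in\RR^D$ and a measurable family $\{\rho_t\}_{t\in[0,1]}$ of distributions of $(\bU,\bW)$. It induces the function $\balpha^T\bz(\bx,1)$, where
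\[
\bz(\bx,0)=\bz_0,\qquad \dot\bz=v_t(\bz),\qquad v_t(\bz)=\EE_{\rho_t}\bU\sigma(\bW\bz).
\]
We include the constant coordinate in $\bz_0$, as is done in \cite{emw} to embed the Barron space. Without this convention, the constant can be treated as one more input, and our separations hold for $d\ge3$.

\begin{definition}
Let $A_t=\EE_{\rho_t}|\bU||\bW|$ and $Q\ge1$. A flow has \emph{size at most $Q$} if $\|\balpha\|_1\le Q$ and every row sum of every $A_t$ is at most $Q$. It is \emph{bounded} if this holds for some $Q$. Its \emph{modulus} is
\[
\omega(\tau)=\sup_{0<h\le\tau}\int_0^{1-h}\|v_{t+h}-v_t\|_*\,dt,\qquad \|v\|_*=\sup_{\|\bz\|_\infty\le1}\|v(\bz)\|_\infty .
\]
For $\gamma\in[0,1]$, let $\cF^\gamma$ be the set of functions induced by bounded flows with $\omega(\tau)=O(\tau^\gamma)$, for arbitrary $D$ and $m$. Let $\cF^{\rm aut}$ be the set induced by bounded autonomous flows.
\end{definition}

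The modulus measures regularity in a weak sense, which makes the lower bounds stronger. It involves the vector field and not the weights, and it is an average over time. For example, $\omega(\tau)\le\Lambda\tau$ if $t\mapsto v_t$ has total variation $\Lambda$. The space $\cF^0$ involves no regularity at all.

The spaces of \cite{emw} are defined for fixed $D$ and $m$. Let $\mathbf N_p$ solve $\dot{\mathbf N}_p=(\EE_{\rho_t}(|\bU||\bW|)^p)^{1/p}\mathbf N_p$, starting from the all-one vector. Membership in $\cD_p$ requires a flow with $|\balpha|^T\mathbf N_p(1)<\infty$. Membership in $\tilde\cD_p$ requires in addition that $\mathbf N_p(1)$ be finite, that $v_t$ be Lipschitz in $t$ (which we read in the norm $\|\cdot\|_*$), and that the sum of the entries of $A_t$ be finite and Lipschitz in $t$. The space $\hat\cD_p$ is defined like $\tilde\cD_p$, with the coefficient matrix and initial value of $\mathbf N_p$ doubled.

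\subsection{Relation with residual networks}

\begin{proposition}\label{prop:basic}
Let $f$ be induced by a bounded flow with $D$ channels, and let $m\ge1$, $1\le p\le\infty$.
\begin{enumerate}
\item[(a)] We have $f\in\cD_p$. If $v_t$ is Lipschitz in $t$, then $f\in\tilde\cD_p\cap\hat\cD_p$. Moreover $\tilde\cD_p=\hat\cD_p\subset\cF^1$ as sets.
\item[(b)] There are residual networks $f_L$ with $D$ channels, one neuron per layer and uniformly bounded weights such that $\|f-f_L\|_{L^2(X)}^2=O(1/L)$ and $f_L\to f$ uniformly.
\end{enumerate}
\end{proposition}

Part (b) is the usual stochastic approximation argument \cite{kushner}, applied to time averages of $\rho_t$. Conversely, the proof of the inverse theorem in \cite{emw} shows that a pointwise limit of networks with fixed $D,m$ and bounded weights is induced by a bounded flow. So $\cF^0$ is exactly the set of these limits.

\subsection{Regularity along lines and along trajectories}

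For a continuous $q:[0,1]\to\RR$, let $[q]$ be the total variation of $q'$, extended by zero to $\RR$. Equivalently, $[q]$ is the supremum over partitions of the variation of the sequence of chord slopes, with a zero added at each end. This seminorm is lower semicontinuous under pointwise convergence, and ${\rm Lip}(q)\le[q]/2$.

\begin{lemma}\label{lem:line}
We have $[\sigma(q)]\le[q]$. For a flow of size at most $Q$, we have $\|\bz\|_\infty\le e^Q$ and $\|\dot\bz\|_\infty\le Qe^Q$. As functions of any one input variable, its coordinates satisfy
\[
[z_k(\cdot,t)]\le2e^Q,\qquad [z_k(\cdot,t)-z_k(\cdot,t')]\le2Qe^Q|t-t'|.
\]
\end{lemma}

This kind of stability under $\sigma$ is known, see \cite{savare}, and \cite{nakhleh,cheng} for deep networks and flows. It implies that $\cF^0=\cF^{\rm aut}$ when $d=1$. Indeed $f(x)=f(0)+\int_{[0,1)}\sigma(x-c)\,df'(c)$ is then a Barron function, which an autonomous flow accumulates in a third channel.

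Next we count the zeros of $q$ according to their steepness. For a closed interval $I$, put $\kappa_I(q)=\max_I|q|/|I|$ if $q$ has a zero in $I$, and $\kappa_I(q)=0$ otherwise. For $\lambda>0$, let $P_q(\lambda)$ be the sum of the perimeters of the sets $\{q'>\lambda\}$ and $\{q'<-\lambda\}$ in $\RR$.

\begin{lemma}\label{lem:zeros}
If $[q]<\infty$, then $\int_0^\infty P_q(\lambda)\,d\lambda=[q]$. In any family of disjoint closed intervals in $[0,1]$, at most $\frac32P_q(\lambda)$ satisfy $\kappa_I(q)>\lambda$.
\end{lemma}

Regularity in time will be used only through the following property.

\begin{definition}
A flow is \emph{$(R,\delta)$-simple} if, for every $\bx$ and $k$, the function $z_k(\bx,\cdot)$ is uniformly within $\delta$ of a piecewise quadratic function, possibly discontinuous, with at most $R$ pieces.
\end{definition}

\begin{lemma}\label{lem:simple}
Let $0<\delta\le1$ and let $1/\tau$ be a positive integer. A flow of size at most $Q$ is $(R,\delta)$-simple with $R=1/\tau+B(\omega(\tau)+\tau)/\delta$. If it is autonomous, one can take $R=B\delta^{-1/3}$.
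\end{lemma}

\subsection{Proofs}

Normalize the rows of $\bW$ and move their norms into $\bU$. This gives nonnegative measures $\mu^\pm_{t,k}$ on the sphere $\{\|\bw\|_1=1\}$ such that, with $\mu_{t,k}=\mu_{t,k}^++\mu_{t,k}^-$,
\begin{equation}\label{eq:neurons}
v_{t,k}(\bz)=\int\sigma(\bw^T\bz)\,(\mu^+_{t,k}-\mu^-_{t,k})(d\bw),\qquad \int|w_{k'}|\,\mu_{t,k}(d\bw)=(A_t)_{kk'} .
\end{equation}
The mass of $\mu_{t,k}$ is a row sum of $A_t$. In particular $v_t$ is $Q$-Lipschitz in the maximum norm.

\subsubsection{Proof of Proposition \ref{prop:basic}}

Add the same point mass to $\mu^+_{t,k}$ and $\mu^-_{t,k}$ so that $\mu_{t,k}$ has mass exactly $Q$. Draw $k$ uniformly, and draw a sign and $\bw$ according to $\mu^\pm_{t,k}/Q$. Let $\bU$ be $\pm DQ$ times the $k$th basis vector and let $\bW=\bw^T$, padded with zeros if $m>1$. This distribution gives the same $v_t$. Its weights are bounded, and the entries of its matrix $A_t$ sum to the constant $DQ$. This proves the first two claims in (a). The last follows because the flows allowed in $\tilde\cD_p$ and $\hat\cD_p$ are bounded and Lipschitz in time.

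For (b), use the distributions just constructed and draw $(\bU_l,\bW_l)$ independently from $L\int_{l/L}^{(l+1)/L}\rho_t\,dt$. Constants here may depend on $D$ and $Q$. Since $\bz(\bx,\cdot)$ is Lipschitz,
\[
\bz(\bx,\tfrac{l+1}L)=\bz(\bx,\tfrac lL)+\tfrac1L\EE\,\bU_l\sigma(\bW_l\bz(\bx,\tfrac lL))+O(L^{-2}).
\]
The errors $E_l=\|\bz_l-\bz(\bx,l/L)\|_2$ therefore satisfy $E_l\le O(1/L)(1+\sum_{i<l}E_i)+\|S_l\|_2$, where $S_l$ is a sum of $l$ independent centered vectors of size $O(1/L)$. Gronwall's inequality in mean square gives $\EE E_L^2=O(1/L)$, uniformly in $\bx$. Integrate over $X$ and choose a realization. The networks are equi-Lipschitz, so they also converge uniformly. \qed

\subsubsection{Proof of Lemma \ref{lem:line}}

By interpolation and lower semicontinuity, it suffices to prove $[\sigma(q)]\le[q]$ for piecewise linear $q$. Consider a maximal interval on which $q<0$. Applying $\sigma$ replaces its run of slopes by zeros. If $q$ vanishes at both ends of the interval, the run contains slopes of both signs. Otherwise it is adjacent to one of the added zeros. In either case the variation does not increase.

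The bounds on $\bz$ and $\dot\bz$ follow from Gronwall's inequality. By \eqref{eq:neurons}, $[v_{t,k}(\bz)]\le Q\max_{k'}[z_{k'}]$ for every curve $\bz$. The initial coordinates have seminorm at most $2$, so all Picard iterates have seminorm at most $2e^{Qt}$ at time $t$. So does their limit. Integrating $[v_{t,k}(\bz)]\le2Qe^Q$ in time gives the last claim. \qed

\subsubsection{Proof of Lemma \ref{lem:zeros}}

The identity is the coarea formula for $q'$. Let $I_1<\dots<I_n$ satisfy $\kappa_{I_i}(q)>\lambda$, and assume $P_q(\lambda)<\infty$. Up to null sets, $\{q'>\lambda\}$ and $\{q'<-\lambda\}$ are finite unions of bounded intervals, which we call components. Each $I_i$ contains a chord of absolute slope greater than $\lambda$, so it meets a component in positive measure. Between a zero in $I_{3i+2}$ and a zero in $I_{3i+3}$ the mean of $q'$ is zero, so no component contains this stretch. Hence $I_1,I_4,I_7,\dots$ meet distinct components, and $P_q(\lambda)\ge2n/3$. \qed

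\subsubsection{Proof of Lemma \ref{lem:simple}}

Let $\zeta=z_k(\bx,\cdot)$. Then $|\dot\zeta(t+h)-\dot\zeta(t)|\le B(\|v_{t+h}-v_t\|_*+h)$. The difference between $\zeta$ and its piecewise linear interpolant of mesh $\tau$ has total variation at most
\[
\frac2\tau\int_0^\tau\!\!\int_0^{1-h}|\dot\zeta(t+h)-\dot\zeta(t)|\,dt\,dh\le B(\omega(\tau)+\tau).
\]
A continuous function of variation $V$ is within $\delta$ of a step function with at most $V/\delta$ jumps. This proves the first claim.

For an autonomous flow, $\dot\bz$ is $B$-Lipschitz in time. Thus $[\bw^T\bz(\bx,\cdot)]\le B$ when $\|\bw\|_1=1$, and Lemma \ref{lem:line} and \eqref{eq:neurons} give $[\dot\zeta]\le B$. For an integer $M$, cut $[0,1]$ into at most $2M$ intervals of length at most $1/M$, in whose interiors $\ddot\zeta$ oscillates by at most $B/M$. On each of them $\zeta$ is within $B/M^3$ of a quadratic. Take $M=\lceil(B/\delta)^{1/3}\rceil$. \qed

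\section{Separation of the flow-induced spaces}\label{sec:sep}

We state the results first and then describe the example. The proofs follow in Section \ref{sec:proofs}.

\subsection{The limits of the inverse approximation theorem}

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $\gamma\in[0,1]$. There is a function $f_\gamma$ with the following properties.
\begin{enumerate}
\item[(a)] It is induced by a bounded flow with $d+3$ channels that satisfies $\|v_t-v_{t'}\|_*\le C|t-t'|^\gamma$.
\item[(b)] It is not induced by any bounded flow, for any $D$ and $m$, that satisfies
\[
\omega(\tau)=O\big(\tau^\gamma\log^{-40}(1/\tau)\big)\qquad(\tau\to0).
\]
\end{enumerate}
\end{theorem}

The modulus is subadditive, so $\omega(\tau)=o(\tau)$ forces $\omega\equiv0$. For $\gamma=1$, the flows in (b) are therefore exactly the autonomous ones, up to a null set of times. Together with Proposition \ref{prop:basic}, the theorem gives the following.

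\begin{corollary}
Let $d\ge2$. For $0<\gamma<\gamma'<1$,
\[
\cF^{\rm aut}\subsetneq\cF^1\subsetneq\cF^{\gamma'}\subsetneq\cF^\gamma\subsetneq\cF^0 .
\]
For all $D\ge d+3$, $m\ge1$ and $1\le p\le\infty$, we have $\tilde\cD_p=\hat\cD_p\subsetneq\cD_p$. The function $f_0$ is a uniform limit of residual networks with $d+3$ channels, one neuron per layer and bounded weights, yet it belongs to no $\tilde\cD_p$, whatever $D$ and $m$ are.
\end{corollary}

The assumption $d\ge2$ is necessary, by the remark after Lemma \ref{lem:line}.

\subsection{Lower bounds for the approximation error}

\begin{theorem}\label{thm:rate}
Let $d\ge2$. There is an $f\in\cF^0$ with the following property. For every $Q$ there is $\beta=\beta(Q)<\infty$ such that
\begin{equation}\label{eq:rate}
\|f-g\|_\infty\ge(D+\Lambda)^{-\beta}
\end{equation}
whenever $g$ is induced by a flow of size at most $Q$ with $D$ channels and $\omega(\tau)\le\Lambda\tau$ for all $\tau$. There is also an $f\in\tilde\cD_\infty$ for which \eqref{eq:rate} holds, with $\Lambda=0$, for all autonomous flows of size at most $Q$. Both functions are induced by flows with $d+3$ channels.
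\end{theorem}

\begin{remark}
The bound applies to finite networks, with any number of neurons. Suppose that $\|\balpha\|_1$ and the row sums of $|\bU_l||\bW_l|$ are at most $Q$. Let $\Lambda$ be the total variation in $\|\cdot\|_*$ of the sequence of maps $\bU_l\sigma(\bW_l\,\cdot)$. The network is the Euler scheme of a piecewise constant flow, so
\[
\|f-f_L\|_\infty\ge(D+\Lambda)^{-\beta}-B/L .
\]
For the second function, very deep weight-tied networks of bounded size thus need polynomially many channels in the inverse accuracy. Untied networks reach any accuracy with $d+3$ channels.
\end{remark}

\subsection{The example}\label{sec:example}

It suffices to treat $d=2$, with inputs $(x,y)$. For larger $d$ we let $f$ ignore the other inputs, and set them to zero in any competing flow.

The function will have kinks arranged in a Cantor set on each of a family of vertical lines. At every level of the Cantor set, each cluster of kinks receives a random displacement. A neuron can create a kink only where its argument vanishes. If its zeros are steep, they can be located from a coarse description of the flow, and a regular flow has too short a description to account for the displacements. Shallow zeros cannot be located in this way, and a single neuron can have very many of them. But each level needs shallow zeros in its own range of slopes, and Lemma \ref{lem:zeros} provides only a finite budget for all the ranges together.

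\paragraph{Scales.} Let $G_0=T_0=K_0=n_0=1$ and $G_1=2^{10}$. For $j\ge1$ choose nondecreasing powers of two $T_j,K_j$ with $G_j^{16}\le T_j\le2^{G_j}$ and $K_j\le T_j$. Put
\[
n_j=G_j^2,\quad N_j=T_jK_j,\quad s_j=\frac1{G_jK_j},\quad \eps_j=\frac1{G_j^9K_j^2T_j},\quad \delta_j=\frac{\eps_j}{G_j},\quad G_{j+1}=\eps_j^{-2}.
\]

\paragraph{Three Cantor sets.} Starting from $\cX_0=\{0\}$ and $\cC_0=\{1/2\}$, define
\[
\cX_j=\cX_{j-1}+G_j^{-3}\{0,\dots,n_j/n_{j-1}-1\},\qquad \cC_j=\cC_{j-1}+s_j\{0,\dots,K_j/K_{j-1}-1\}.
\]
All increments at level $j$ are less than $1/G_j$. The set $\cX_j$ has $n_j$ points, at least $G_j^{-3}$ apart, and $\cC_j$ has $K_j$ points, at least $s_j$ apart. Let $\nu$ and $\pi$ be the respective limits of the uniform distributions on these sets. They are the laws of infinite sums of independent increments.

For the time variable, start from $[0,1]$. Cut each interval of level $j-1$ into $T_j/T_{j-1}$ equal parts, and shrink each part about its center by the factor $1-1/G_j$. This gives intervals $J_{j,0}<\dots<J_{j,T_j-1}$ of length at least $1/(2T_j)$. Choose smooth $\chi_{j,l}:[0,1]\to[0,1]$, equal to $1$ on $J_{j,l}$ and supported in the interior of the unshrunk part, with $|\chi_{j,l}^{(k)}|\le C(G_jT_j)^k$ for $k=1,2$. Let $b_j$ be the continuous function that equals $3\eps_jG_jl$ on $J_{j,l}$, is linear in the gaps, and is constant near $0$ and $1$. Its supremum and its Lipschitz constant are at most $C/G_j$.

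\paragraph{Displacements.} A \emph{node} of level $j$ is a triple $a=(x_a,c_a,l_a)\in\cX_j\times\cC_j\times\{0,\dots,T_j-1\}$. There are $n_jN_j$ of them, and each has a unique parent $a'$ of level $j-1$. Assign to each node of level $j\geq 1$ a \emph{digit} $\xi(a)\in\{1,\dots,G_j\}$. Starting from $Y=1/2$ at level $0$, set
\[
Z(a)=Y(a')+c_a-c_{a'},\qquad Y(a,\xi)=Z(a)+3\eps_j(G_jl_a+\xi),\qquad Y(a)=Y(a,\xi(a)).
\]
Let $I(a,\xi)=Y(a,\xi)+[-\eps_j,\eps_j]$ and $I(a)=I(a,\xi(a))$. The function
\[
\phi(r)=8\big(\sigma(r+\tfrac14)-\sigma(r+\tfrac18)-\sigma(r-\tfrac18)+\sigma(r-\tfrac14)\big)
\]
equals $1$ on $[-\frac18,\frac18]$ and vanishes outside $[-\frac14,\frac14]$. Define
\begin{align}
\psi_j(t,x,y)&=\sum_{a\text{ of level }j}3\eps_j\xi(a)\,\chi_{j,l_a}(t)\,\phi\Big(\frac{y-Z(a)+2G_j^3(x-x_a)}{s_j}\Big),\nonumber\\
f(x,y)&=\int_0^1\!\!\int\sigma\Big(y-c-\sum_{j\ge1}\big(b_j(t)+\psi_j(t,x,y)\big)\Big)\,\pi(dc)\,dt.\label{eq:f}
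\end{align}

\begin{lemma}\label{lem:example}
The following hold for every choice of digits.
\begin{enumerate}
\item[(a)] For fixed $j$ and $x_a$, the intervals $I(a,\xi)$ are disjoint subsets of $[0,1]$.
\item[(b)] The function $f$ is induced by a flow with five channels and size at most $C$. If $\gamma\in[0,1]$ and $K_j^2\ge T_j^\gamma$ for all $j$, then $\|v_t-v_{t'}\|_*\le C|t-t'|^\gamma$.
\item[(c)] Let $j\ge C$ and $\|g-f\|_\infty\le\eps_j^2$. For every node $a$ of level $j$ and every $x\in[x_a,x_a+2\eps_j^2]$, we have $\Delta_{I(a)}g(x,\cdot)\ge\eps_j/(4N_j)$.
\end{enumerate}
\end{lemma}

Both theorems follow from the next proposition.

\begin{proposition}\label{prop:key}
The digits can be chosen so that for every $Q$ there is an integer $r(Q)$ with the following property. If $g$ is induced by a flow of size at most $Q$ with $D$ channels, then at most $r(Q)$ levels $j$ satisfy all three conditions
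\begin{equation}\label{eq:three}
D\le G_j^{1/2},\qquad\text{the flow is }(T_jG_j^{-15},\delta_j)\text{-simple},\qquad\|g-f\|_\infty\le\eps_j^2 .
\end{equation}
\end{proposition}

\begin{remark}
A polynomial is the right form for \eqref{eq:rate}. Sample $M$ pairs $(t_i,c_i)$ in \eqref{eq:f}. Let the $i$th extra channel $u_i$ have the corresponding argument of $\sigma$ as its velocity; this is a function of $(x,y)$ with Barron norm at most $C$. Let the output have velocity $\frac2M\sum_i\sigma(u_i)$. This autonomous flow has size at most $C$ and $M+4$ channels, and it computes the sample mean. For some sample its $L^2$ error is $O(M^{-1/2})$. Its uniform error is then $O(M^{-1/4})$, since the functions are Lipschitz.
\end{remark}

\subsection{Proofs}\label{sec:proofs}

We omit the subscript $j$ when the level is fixed.

\subsubsection{Proof of Lemma \ref{lem:example}}

(a) The definitions give
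\begin{equation}\label{eq:shift}
0\le Z(a)-Y(a')\le1/G_j-s_j,\qquad 0\le Y(a,\xi)-Z(a)\le3G_j^{-7}s_j .
\end{equation}
Hence all these points lie in $[\frac12,\frac34]$. We show by induction that, for fixed $x_a$, the points $Y(a,\xi)$ are at least $3\eps_j$ apart. Consider two nodes with the same $x_a$. If their parents differ, the induction hypothesis and $1/G_j=\eps_{j-1}^2$ show that their values of $Z$ are at least $2\eps_{j-1}\ge s_j$ apart. If they have the same parent and different $c_a$, their values of $Z$ are again at least $s_j$ apart. In both cases \eqref{eq:shift} separates their points. In the remaining case $Z$ is the same, and $G_jl_a+\xi$ takes distinct integer values. This proves (a).

We record a consequence. The trapezoid of $a$ in $\psi_j$ is a function of $y+2G_j^3x$ centered at $Z(a)+2G_j^3x_a$. Two such centers are at least $s_j$ apart, unless the nodes have the same parent and differ only in $l_a$. In particular, at each time the active terms of $\psi_j$ have disjoint supports in $\RR^2$.

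(b) Start from $\bz=(x,y,1,0,0)$, keep the first three coordinates fixed, and let
\[
\dot z_4=\sum_j\partial_t\psi_j(t,z_1,z_2),\qquad \dot z_5=\int\sigma\Big(z_2-z_4-\big(c+\textstyle\sum_jb_j(t)\big)z_3\Big)\pi(dc).
\]
Here each $\phi$ is written as four ReLU neurons, with the biases multiplied by $z_3$. Since $\psi_j(0,\cdot)=0$, we get $z_5(1)=f$. At a given time at most $nK$ terms of $\partial_t\psi_j$ are active. Each has a coefficient at most $C\eps G^2T$ and inner weights of $\ell_1$ norm at most $CG^3/s$. The contribution of level $j$ to the row sum is therefore at most
\[
C\cdot G^2K\cdot\eps G^2T\cdot G^4K=C/G_j .
\]
This is summable, so the flow has size at most $C$.

The fifth component of the field is Lipschitz in $t$. On $\RR^5$, the $j$th term of the fourth component equals $|z_3|\,\partial_t\psi_j(t,z_1/z_3,z_2/z_3)$, and it vanishes when $z_3=0$. By disjointness of supports, $|\partial_t^k\psi_j|\le C\eps G(GT)^k$ for $k\le2$. Its $\gamma$-H\"older constant in $t$ is thus at most $C\eps G(GT)^{1+\gamma}\le CG^{-6}T^\gamma K^{-2}$, which is summable.

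(c) Define $f^{(j)}$ by truncating the sum in \eqref{eq:f} at level $j$ and replacing $\pi$ by the uniform distribution on $\cC_j$. The omitted terms and increments total at most $C/G_{j+1}=C\eps_j^2$, and $f$ is $C$-Lipschitz by (b). Hence $|g(x,y)-f^{(j)}(x_a,y)|\le C\eps_j^2$.

Let $a_i$ be the ancestor of $a$ at level $i\le j$, with $a_j=a$. For $y\in I(a)$, \eqref{eq:shift} gives
\[
|y-Z(a_i)+2G_i^3(x_a-x_{a_i})|\le3G_i^{-7}s_i+\eps_i+\frac{2+4G_i^3}{G_{i+1}}\le\frac{s_i}8 .
\]
So $\{x_a\}\times I(a)$ lies on the plateau of the trapezoid of $a_i$, and outside the supports of all level-$i$ trapezoids with other centers. Thus $\psi_i(t,x_a,\cdot)$ is constant on $I(a)$ for every $t$, and it equals $3\eps_i\xi(a_i)$ for $t\in J_{j,l_a}$.

It follows that the integrand of $f^{(j)}(x_a,\cdot)$ is convex on $I(a)$ for all $(t,c)$. For $t\in J_{j,l_a}$ and $c=c_a$, a set of measure at least $1/(2N)$, it equals $\sigma(y-Y(a))$. Therefore $\Delta_{I(a)}g(x,\cdot)\ge\eps/(2N)-C\eps^2$. Since $\eps N\le G^{-9}$, the claim follows. \qed

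\subsubsection{Proof of Proposition \ref{prop:key}}

We may assume that $Q$ is an integer. Throughout, ``large $j$'' means larger than a threshold that depends on $Q$ but not on the flow. We first bound the information carried by a simple flow on one vertical line. Let $\Gamma=\delta\mathbb Z\cap[0,1]$, and note that $\log_2(1/\delta)\le4G$.

\begin{lemma}\label{lem:entropy}
For each $Q$ and $j$ there is a set $\mathcal N$ of continuous functions on $[0,1]\times\Gamma$, with $\log|\mathcal N|\le BN/G$, that has the following property. For every $(TG^{-15},\delta)$-simple flow of size at most $Q$, and all $x$ and $k$, the function $\zeta(y,t)=z_k(x,y,t)$ is uniformly within $B\delta$ of a member of $\mathcal N$ on $[0,1]\times\Gamma$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:entropy}}

Let $h=G^{-13}K^{-1}\ge\delta$ and $R=TG^{-15}$. Up to an error $B\delta$, we may replace $\zeta(\cdot,t)$ by its piecewise linear interpolant of mesh $\delta$. This equals the interpolant of mesh $h$ plus $\sum_Iu_I(t)\varphi_I(y)$. The sum is over dyadic intervals with $\delta<|I|\le h$, the function $\varphi_I$ is the hat of height one on $I$, and $u_I(t)=-\frac12\Delta_I\zeta(\cdot,t)$.

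The interpolant of mesh $h$ is determined by $1+1/h$ trajectories. To specify one of them within $2\delta$ on $\Gamma$, we split $\Gamma$ into at most $R$ blocks. On each block we choose a point from a $\delta$-net of a ball of radius $B$ in the space of quadratics, which has dimension at most three. The logarithm of the total number of choices is at most $BRG/h=BN/G$.

Next, $u_I(0)=0$ because $\zeta(\cdot,0)$ is affine. Also $u_I$ is $|I|/4$ times the difference of the chord slopes on the two halves of $I$. By Lemma \ref{lem:line},
\[
\sum_{|I|=2^{-i}}|u_I(t)-u_I(t')|\le B2^{-i}|t-t'|.
\]
So the total variations of all the $u_I$ sum to at most $Bh$. Approximate each $u_I$ within $\delta/(4G)$ by a step function that starts at zero and jumps by $\pm\delta/(4G)$ whenever the error reaches that value. There are at most $BGh/\delta$ jumps in all. Rounding the jump times up to $\Gamma$ does not change the values on $\Gamma$. A jump is then specified by an interval, a time in $\Gamma$ and a sign. The logarithm of the number of choices is at most $BG^2h/\delta=BN/G$. At most $4G$ hats are nonzero at any $y$, so the resulting error is at most $\delta$. \qed

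\medskip\noindent{\bf Proof of Proposition \ref{prop:key} (Continued)}

Put $\lambda_j=G_j^{-1/2}$, so that $\lambda_{j+1}=\eps_j$, and put $\eta=\lambda_j\eps_j/10$.

\emph{Step 1: choice of the digits.} A \emph{description} at level $j$ consists of:
\begin{itemize}
\item an integer $D\le G^{1/2}$;
\item $N$ pairs $(\hat t,\hat\bw)$, with $\hat t\in\Gamma$ and $\hat\bw$ in a fixed $\delta$-net of the $\ell_1$ sphere of $\RR^D$ having at most $(3/\delta)^D$ points;
\item a tuple $\hat\bz^x\in\mathcal N^D$ for each $x\in\cX_j$.
\end{itemize}
The logarithm of the number of descriptions is at most $CNG^{3/2}+BnNG^{-1/2}$, which is at most $nN$ for large $j$.

A description \emph{marks} $(a,\xi)$ if, for one of its pairs, the function $\hat q=\hat\bw^T\hat\bz^{x_a}(\cdot,\hat t)$ satisfies
\begin{equation}\label{eq:mark}
\min_{I(a,\xi)}|\hat q|\le\eta,\qquad\max_{I(a,\xi)}|\hat q|\ge19\eta .
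\end{equation}
Call it \emph{sparse} if it marks at most $nNG^{2/3}$ pairs $(a,\xi)$. Let $H$ be the number of nodes $a$ for which $(a,\xi(a))$ is marked.

Choose all digits independently and uniformly. The marks at level $j$ depend only on digits of lower levels. Given those, for a sparse description, $H$ is a sum of independent indicators with total mean at most $nNG^{-1/3}$. Hence $\EE\,G^{H/3}\le e^{nN}$, and $H\ge9nN/\log G$ has probability at most $e^{-2nN}$. A union bound over descriptions leaves probability at most $e^{-nN}$. By the Borel--Cantelli lemma we can fix the digits so that, for every integer $Q$ and all large $j$,
\begin{equation}\label{eq:few}
H<9nN/\log G\qquad\text{for every sparse description.}
\end{equation}

\emph{Step 2: kinks come from zeros of neurons.} Fix a flow of size at most $Q$ with output $g$. For $\theta=(t,\bw)$ with $\|\bw\|_1=1$, write $q_{x,\theta}(y)=\bw^T\bz(x,y,t)$. By Lemma \ref{lem:line}, $[q_{x,\theta}]\le2e^Q$, and so $\kappa_I(q_{x,\theta})\le e^Q$ for all $I$. Let $\bp(t)\ge0$ solve $\dot\bp=-A_t^T\bp$ with $\bp(1)=|\balpha|$. Then $\|\bp(t)\|_1\le Qe^Q$, and the measure
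\[
\mu(d\theta)=\sum_kp_k(t)\,\mu_{t,k}(d\bw)\,dt
\]
has mass $|\mu|\le Q^2e^Q$.

If $q$ has no zero in $I$, then $|\Delta_I\sigma(q)|\le|\Delta_Iq|$. Otherwise $|\Delta_I\sigma(q)|\le2\max_I|q|=2|I|\kappa_I(q)$. Taking second differences in $y$ and using \eqref{eq:neurons}, we get for almost every $t$
\[
\frac d{dt}|\Delta_Iz_k|\le(A_t|\Delta_I\bz|)_k+2|I|\int\kappa_I(q_{x,(t,\bw)})\,\mu_{t,k}(d\bw).
\]
Differentiate $\bp^T|\Delta_I\bz|$, which vanishes at $t=0$. The terms containing $A_t$ cancel, and we obtain
\begin{equation}\label{eq:duhamel}
|\Delta_Ig(x,\cdot)|\le2|I|\int\kappa_I(q_{x,\theta})\,\mu(d\theta).
\end{equation}

Define the budget spent at level $j$ by
\[
M_j=\iint\int_{\lambda_{j+1}}^{\lambda_j}P_{q_{x,\theta}}(\lambda)\,d\lambda\,\mu(d\theta)\,\nu(dx).
\]
The integrand is measurable, since a perimeter is a supremum of countably many integrals against test functions. The measures $\mu$ and $\nu$ do not depend on $j$, so Lemma \ref{lem:zeros} gives
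\begin{equation}\label{eq:budget}
\sum_jM_j\le2Q^2e^{2Q}.
\end{equation}
It therefore suffices to show that $M_j>1/256$ for every large $j$ satisfying \eqref{eq:three}. Suppose instead that $M_j\le1/256$ at such a level.

\emph{Step 3: a few neurons have steep zeros in many clusters.} Under $\nu$, the variable $x$ is a uniform point of $\cX_j$ plus an independent tail $x'\in[0,2\eps^2]$. Fix a value of $x'$ for which the conditional expectation in the definition of $M_j$ is at most $M_j$. Write $\kappa_a(\theta)=\kappa_{I(a)}(q_{x_a+x',\theta})$. Lemma \ref{lem:example}(c) and \eqref{eq:duhamel} give
\[
\int\kappa_a\,d\mu\ge\frac1{16N}\qquad\text{for every node $a$ of level $j$.}
\]
On the other hand,
\[
\min(\kappa_a,\lambda_j)\le\lambda_{j+1}+\int_{\lambda_{j+1}}^{\lambda_j}\mathbf 1_{\{\kappa_a>\lambda\}}\,d\lambda .
\]
We sum this over $a$, applying Lemma \ref{lem:zeros} to the disjoint intervals on each line. Since $N\lambda_{j+1}\le G^{-9}$, for large $j$ we get
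\[
\sum_a\int\min(\kappa_a,\lambda_j)\,d\mu\le nN\lambda_{j+1}|\mu|+\tfrac32nM_j\le\frac n{64}.
\]
Thus at least half of the $nN$ nodes satisfy $\int\min(\kappa_a,\lambda_j)\,d\mu\le1/(32N)$. For these nodes $\int(\kappa_a-\lambda_j)_+\,d\mu\ge1/(32N)$, and hence $\mu\{\kappa_a>\lambda_j\}\ge e^{-Q}/(32N)$.

Draw $\theta_1,\dots,\theta_N$ independently from $\mu/|\mu|$. Say that $a$ is \emph{hit} if $\kappa_a(\theta_i)>\lambda_j$ for some $i$. Each of the nodes just found is hit with probability at least
\[
2c_Q:=1-\exp\big(-e^{-2Q}/(32Q^2)\big).
\]
Fix a sample that hits at least $c_QnN$ nodes.

\emph{Step 4: these neurons give a sparse description.} Round each $\theta_i$ to a pair $(\hat t,\hat\bw)$. For $x\in\cX_j$, let $\hat\bz^x$ approximate $\bz(x+x',\cdot,\cdot)$ as in Lemma \ref{lem:entropy}. For every $i$ and $x$, the function $q=q_{x+x',\theta_i}$ and the corresponding $\hat q$ differ by at most $B\delta$. This is at most $\eta$ for large $j$.

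If $a$ is hit, then one of these functions $q$ vanishes in $I(a)$ and has $\max_{I(a)}|q|>2\eps\lambda_j=20\eta$. So \eqref{eq:mark} holds for $(a,\xi(a))$, and $H\ge c_QnN$.

To check sparsity, fix $i$ and $x$, and list from left to right the intervals on which $\hat q$ satisfies \eqref{eq:mark}. They are disjoint and have length $2\eps$. Each contains a point with $|q|\le2\eta$ and a point with $|q|\ge18\eta$, hence a chord of absolute slope at least $0.8\lambda_j$. Divide the list into groups of four. In each group, the chord joining points with $|q|\le2\eta$ in the second and fourth intervals has length at least $2\eps$, so its absolute slope is at most $0.2\lambda_j$. Comparing it with the steep chord in the first interval, we see that each group contributes at least $0.6\lambda_j$ to $[q]\le2e^Q$. The list therefore has at most $BG^{1/2}$ entries.

Summing over $i$ and $x$, the description marks at most $BnNG^{1/2}$ pairs, so it is sparse for large $j$. Now \eqref{eq:few} gives $c_Q<9/\log G_j$, which is false for large $j$. This contradiction and \eqref{eq:budget} complete the proof. \qed

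\subsubsection{Proof of Theorem \ref{thm:main}}

Take $T_j=2^{G_j}$ and $K_j=2^{\lceil\gamma G_j/2\rceil}$, so that $T^\gamma\le K^2\le4T^\gamma$. Choose the digits by Proposition \ref{prop:key} and let $f_\gamma=f$. Part (a) is Lemma \ref{lem:example}(b).

Suppose that a flow as in (b) induces $f_\gamma$. The first and third conditions in \eqref{eq:three} hold for all sufficiently large $j$. It remains to show the same for the second, which will contradict Proposition \ref{prop:key}.

For $\gamma<1$, apply Lemma \ref{lem:simple} with $\tau=2G^{15}/T$. The term $1/\tau$ is half of $TG^{-15}$. Since $\log(1/\tau)\ge G/2$, the ratio of the other term to $TG^{-15}$ is
\begin{equation}\label{eq:ratio}
BG^{25}K^2(\omega(\tau)+\tau)=O\big(G^{15\gamma-15}+G^{40}T^{\gamma-1}\big)\to0 .
\end{equation}
For $\gamma=1$ the flow is autonomous, and the number of pieces is at most
\[
B\delta^{-1/3}\le B(G^{10}T^2)^{1/3}=o(TG^{-15}).
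\]
In both cases the second condition holds for all sufficiently large $j$. \qed

\subsubsection{Proof of Theorem \ref{thm:rate}}

For the first function take $T_j=G_j^{41}$ and $K_j=1$. Then $G_{j+1}=G_j^{100}$. With $\tau=2G^{15}/T$, the left side of \eqref{eq:ratio} is at most $B(\Lambda+1)/G$.

For the second function take $T_j=G_j^{56}$ and $K_j=G_j^{28}$. It belongs to $\tilde\cD_\infty$ by Lemma \ref{lem:example}(b) and Proposition \ref{prop:basic}. Here $G_{j+1}=G_j^{242}$ and $\delta=G^{-122}$, so for an autonomous flow Lemma \ref{lem:simple} gives $BG^{122/3}$ pieces, while $TG^{-15}=G^{41}$.

In both cases choose the digits by Proposition \ref{prop:key}. There is $j_0=j_0(Q)$ such that the first two conditions in \eqref{eq:three} hold whenever $j\ge j_0$ and $G_j\ge(D+\Lambda)^2$. Let $j$ be the least such level, so that $G_j\le\max\{G_{j_0},(D+\Lambda)^{484}\}$. With $r=r(Q)$, the third condition fails at one of the levels $j,\dots,j+r$. Hence
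\[
\|f-g\|_\infty>\eps_{j+r}^2=G_{j+r+1}^{-1}\ge G_j^{-242^{r+1}}.
\]
Since $D\ge3$, this is at least $(D+\Lambda)^{-\beta}$ for a $\beta$ that depends only on $Q$. \qed

\section{Concluding remarks}

The two approximation theorems for residual networks can be made to meet from one side only. The Lipschitz condition can be dropped from the direct theorem, as in Proposition \ref{prop:basic}. No H\"older condition can be added to the conclusion of the inverse theorem, even if the limiting flow is allowed more channels than the networks had. Requiring smoothness in depth, or tying the weights, therefore changes the set of functions that can be represented at bounded size.

Some questions remain. We have not optimized the power $40$ in Theorem \ref{thm:main}. A logarithm enters our argument because naming a neuron costs $\log(1/\delta)$ bits per channel, so the method does not exclude arbitrarily slow moduli. The field that defines $f_0$ is in fact continuous in time, and we do not know whether every function in $\cF^0$ has a continuous representation. We also do not know the best exponent in Theorem \ref{thm:rate}, or how it depends on $Q$.

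\begin{thebibliography}{99}
\bibitem{sparse} H.-J. Bungartz and M. Griebel. Sparse grids. \emph{Acta Numerica}, 13:147--269, 2004.
\bibitem{cheng} J. Cheng, Q. Li, T. Lin and Z. Shen. Deep learning and the rate of approximation by flows. arXiv:2603.15363, 2026.
\bibitem{cohen} A.-S. Cohen, R. Cont, A. Rossier and R. Xu. Scaling properties of deep residual networks. In \emph{ICML}, 2021.
\bibitem{dupont} E. Dupont, A. Doucet and Y. W. Teh. Augmented neural ODEs. In \emph{NeurIPS}, 2019.
\bibitem{emw} W. E, C. Ma and L. Wu. The Barron space and the flow-induced function spaces for neural network models. arXiv:1906.08039, 2019.
\bibitem{ew} W. E and S. Wojtowytsch. Representation formulas and pointwise properties for Barron functions. \emph{Calc. Var. Partial Differential Equations}, 61, 2022.
\bibitem{guo} B. Guo. Transformation paths in residual networks and neural flows. arXiv:2612.41614.
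\bibitem{kt} A. N. Kolmogorov and V. M. Tikhomirov. $\eps$-entropy and $\eps$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk}, 14(2):3--86, 1959.
\bibitem{kushner} H. J. Kushner and G. G. Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Springer, 2003.
\bibitem{li} Z. Li, K. Liu, L. Liverani and E. Zuazua. Universal approximation of dynamical systems by semi-autonomous neural ODEs and applications. arXiv:2407.17092, 2024.
\bibitem{liu} Q. Liu, Q. L\"u and E. Zuazua. Autonomous flows: exact finite interpolation and uniform approximation obstructions. arXiv:2609.14002, 2026.
\bibitem{marion} P. Marion, Y.-H. Wu, M. E. Sander and G. Biau. Implicit regularization of deep residual networks towards neural ODEs. In \emph{ICLR}, 2024.
\bibitem{nakhleh} J. Nakhleh and R. D. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546, 2026.
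\bibitem{sander} M. E. Sander, P. Ablin and G. Peyr\'e. Do residual neural networks discretize neural ordinary differential equations? In \emph{NeurIPS}, 2022.
\bibitem{savare} G. Savar\'e. On the regularity of the positive part of functions. \emph{Nonlinear Anal.}, 27:1055--1074, 1996.
\bibitem{thorpe} M. Thorpe and Y. van Gennip. Deep limits of residual neural networks. \emph{Res. Math. Sci.}, 10, 2023.
\bibitem{zhang} H. Zhang, X. Gao, J. Unterman and T. Arodz. Approximation capabilities of neural ODEs and invertible residual networks. arXiv:1907.12998, 2019.
\end{thebibliography}

\end{document}
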